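\documentclass[a4paper,10pt,notitlepage]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pol}{\mathcal{P}}

\title{Iterated Alternance and the Largest Order of Growth in Multivariate Chebyshev Problems
with Non-degenerate Extremal Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how slowly the objective function of a linear Chebyshev problem can grow near a unique
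optimal solution when all extremal points of the error are non-degenerate. For such problems an
iterated alternance condition characterises uniqueness and shows that the order of growth is always
a power of two, say $2^k$. Our main result concerns the largest possible $k$ for unconstrained
approximation by polynomials of total degree at most $n$ in $m\ge2$ variables, with non-degenerate
extremal points lying in the interior of the domain. If $d$ is the dimension of this space of
polynomials, then the largest $k$ lies between $\lfloor d/(mn+1)\rfloor$ and
$\min\{md/(n+1),\,nd/(n+m)\}$. Thus it is of order $n^{m-1}$ for fixed $m$ and of order $m^{n-1}$
for fixed $n$. It is equal to $\lceil n/2\rceil$ for $m=2$ and to $m-1$ for $n=2$. In all examples
that give the lower bounds the approximated function is a polynomial.
\end{abstract}

\section{Introduction}

A sufficient optimality condition usually comes with a growth estimate
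$F(x)\ge F(x_*)+\rho|x-x_*|^\gamma$, and the exponent $\gamma$ governs the sensitivity of the
solution $x_*$ to errors in the data. In approximation theory such an estimate is called strong
uniqueness of order $\gamma$. It holds with $\gamma=1$ for real Haar spaces and with $\gamma=2$ for
complex ones \cite{NewmanShapiro}, and with $\gamma=2$ for monotone polynomial approximation
\cite{Schmidt}; see the survey \cite{KrooPinkus}. Polynomials in several variables do not form a Haar
space, and a best approximation by them can be unique without first order growth \cite{Goldsztejn}.
Uniqueness then depends on the smoothness of the approximated function at the extremal points. This
observation goes back to Collatz \cite{Collatz} (see also \cite{RivlinShapiro}). Its relation to the
dimension of the solution set was discussed in \cite{RSU}.

Dolgopolik \cite{Dolgopolik} developed first and second order optimality conditions for minimax and
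Chebyshev problems with cone constraints, including conditions in terms of alternance. His
sufficient conditions guarantee growth of order one or two. For a linear Chebyshev problem the
Hessian of his Lagrangian vanishes, so they detect first order growth only. If the extremal points
are non-degenerate, the reduction approach of semi-infinite programming
\cite{HettichKortanek,BonnansShapiro} adds a curvature term and detects second order growth as well.
One can ask how far these conditions are from a complete description of uniqueness, and which orders
of growth a complete description would have to account for.

Here we answer these questions for problems with non-degenerate extremal points. We repeatedly
search for alternances on a decreasing sequence of subspaces. The procedure decides whether the
solution is unique, and in that case the order of growth is exactly $2^k$, where $k$ is an integer
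that we call the depth. For an arbitrary approximating space the depth can be as large as the
dimension of the space. Our main result is that for the space of all polynomials of degree at most
$n$ in $m\ge2$ variables, which has dimension $d=\binom{n+m}{m}$, the answer is different. Let
$K(m,n)$ be the largest depth of a unique solution whose extremal points are non-degenerate and lie
in the interior of the domain. We prove that
\[
  \Big\lfloor\frac{d}{mn+1}\Big\rfloor\le K(m,n)\le\min\Big\{\frac{md}{n+1},\frac{nd}{n+m}\Big\},
  \qquad K(2,n)=\Big\lceil\frac n2\Big\rceil,\qquad K(m,2)=m-1.
\]
So $K(m,n)$ is determined up to a constant factor whenever one of $m$ and $n$ is fixed. The bound
$md/(n+1)$ also holds when non-degenerate extremal points on the boundary are allowed. The lower
bounds show that optimality conditions which imply growth of some fixed order cannot characterise
uniqueness in all degrees, even for polynomial data. For instance, with $m=4$ and $n=10$ the order of
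growth can be $2^{24}$.

The procedure itself is a form of facial reduction \cite{BorweinWolkowicz}. The loss of one square
root per step is known from the error bounds of Wang and Pang \cite{WangPang} for convex quadratic
inequalities and of Sturm \cite{Sturm} for linear matrix inequalities, and
Section~\ref{sect:Iterated} adapts these ideas to the alternance setting. By themselves they give only
$k\le d$, and they do not say which depths polynomials can realise. The results of
Section~\ref{sect:Polynomials} are, as far as we know, new. In particular, we know of no earlier
example of multivariate polynomial approximation with non-degenerate extremal points and an order of
growth greater than two.

Section~\ref{sect:Iterated} introduces iterated alternance and computes the order of growth. The
upper bounds on the depth are proved in Sections~\ref{subsect:Upper} and \ref{subsect:Plane}.
Section~\ref{subsect:Lower} contains the general construction of problems with large depth, and
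Section~\ref{subsect:Examples} contains the examples that give the exact values.

\section{Iterated alternance for linear Chebyshev problems}
\label{sect:Iterated}

Let $W\subset\R^m$ be a compact set with nonempty interior and $\psi\colon W\to\R$ be continuous.
Denote by $\Pol_n$ the space of real polynomials in $m$ variables of total degree at most $n$,
equipped with any norm $\|\cdot\|$, and put $\Pol_{-1}=\{0\}$. Given a subspace $P\ne\{0\}$ of
$\Pol_n$, we consider the problem
\[
  \min\ F(q)=\max_{\omega\in W}|q(\omega)-\psi(\omega)|\quad\text{subject to}\quad q\in P.
  \eqno{(\mathcal C)}
\]
This is the Chebyshev problem of \cite[Sect.~4]{Dolgopolik} with a linear approximating family and
linear equality constraints. It is unconstrained if $P=\Pol_n$.

Fix an optimal solution $q_*$ and suppose that $F_*=F(q_*)>0$. Let $e=q_*-\psi$ be the error and
$W_*=\{\omega\in W\mid|e(\omega)|=F_*\}$ be the set of \textit{extremal points}. For $\omega\in W_*$
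put
\[
  a_\omega(q)=\sign(e(\omega))\,q(\omega).
\]
We say that \textit{the order of growth} at $q_*$ is $\gamma$, if $\gamma$ is the least exponent for
which there is $\rho>0$ such that $F(q_*+q)\ge F_*+\rho\|q\|^\gamma$ for all sufficiently small
$q\in P$. Below, $c$ and $C$ are positive constants that depend only on the problem and on $q_*$, and
may change from line to line.

\subsection{Non-degenerate extremal points}

\begin{definition}
A point $\omega\in W_*$ is \textit{non-degenerate}, if there exist $s\in\{0,\dots,m\}$, constants
$c_1,c_2>0$, and a $C^2$ diffeomorphism $\chi$ of a neighbourhood of zero in $\R^s\times\R^{m-s}$ onto
a neighbourhood of $\omega=\chi(0)$ such that $\chi(\xi,\zeta)\in W$ iff $\zeta\ge0$, and
\[
  c_1(|\xi|^2+|\zeta|)\le F_*-|e(\chi(\xi,\zeta))|\le c_2(|\xi|^2+|\zeta|)
  \quad\text{whenever }\zeta\ge0.
\]
We put $T_\omega=D\chi(0)(\R^s\times\{0\})$ and denote by $J_\omega q$ the orthogonal projection of
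$\nabla q(\omega)$ onto $T_\omega$.
\end{definition}

If $\omega\in\interior W$, then $s=m$ and $J_\omega q=\nabla q(\omega)$. For $\psi\in C^2$ such a
point is non-degenerate iff the Hessian of $e$ at $\omega$ is nonsingular. \textit{From now on all
extremal points are assumed to be non-degenerate.} They are then isolated, so $W_*$ is finite.

\begin{lemma}\label{lem:Model}
For all sufficiently small $q\in\Pol_n$ one has
\[
  \max_{\omega\in W_*}\big(a_\omega(q)+c|J_\omega q|^2\big)\le F(q_*+q)-F_*\le
  \max_{\omega\in W_*}\big(a_\omega(q)+C|J_\omega q|^2\big).
\]
\end{lemma}

\begin{proof}
Fix small neighbourhoods of the extremal points. For small $q$ the maximum of $|e+q|$ is attained in
one of them, and in the neighbourhood of $\omega$ one has $|e+q|=|e|+\sigma q$, where
$\sigma=\sign e(\omega)$. By Taylor's formula
\[
  \big|\sigma q(\chi(\xi,\zeta))-a_\omega(q)-\langle g,\xi\rangle\big|\le C\|q\|(|\xi|^2+|\zeta|),
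\]
where $g=\sigma D_\xi\chi(0)^T\nabla q(\omega)$ satisfies $c|J_\omega q|\le|g|\le C|J_\omega q|$.
Hence for small $q$ the value of $|e+q|-F_*-a_\omega(q)$ at $\chi(\xi,\zeta)$ lies between
\[
  \langle g,\xi\rangle-2c_2(|\xi|^2+|\zeta|)\quad\text{and}\quad
  \langle g,\xi\rangle-\tfrac12c_1(|\xi|^2+|\zeta|).
\]
The second expression never exceeds $|g|^2/(2c_1)$. The first one equals $|g|^2/(8c_2)$ at
$(\xi,\zeta)=(g/(4c_2),0)$, and this point lies in the neighbourhood when $q$ is small.
\end{proof}

\subsection{Alternance on a subspace and the depth of a solution}

Let $U$ be a subspace of $\Pol_n$. A nonempty set $Y\subseteq W_*$ is called \textit{an alternance on}
$U$, if the restrictions to $U$ of the functionals $a_\omega$, $\omega\in Y$, have rank $|Y|-1$ and
satisfy a linear relation with positive coefficients. For $U=\Pol_n$ this is a $|Y|$-point alternance,
or a cadre with positive multipliers, in the sense of \cite[Sects.~2.3 and 4.1]{Dolgopolik}. The
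relations carried by alternances are the extreme rays of the cone of all nonnegative relations between
the $a_\omega$ on $U$. Hence the support of any nonnegative relation is a union of alternances.

\begin{definition}
Put $S_0=\emptyset$ and $U_0=P$. For $j\ge1$ let $Y_j$ be the union of all alternances on $U_{j-1}$
that are contained in $W_*\setminus S_{j-1}$, and define $S_j=S_{j-1}\cup Y_j$,
\[
  V_j=\{q\in U_{j-1}\mid q(\omega)=0\ \ \forall\omega\in Y_j\},\qquad
  U_j=\{q\in V_j\mid J_\omega q=0\ \ \forall\omega\in Y_j\}.
\]
The sequence $Y_1,Y_2,\dots$ is \textit{the iterated alternance} at $q_*$. The number $k$ of indices
$j$ with $V_j\ne U_j$ is \textit{the depth} of $q_*$. We write $U_*=U_{k+1}$.
\end{definition}

Each set $Y_j$ can be found by linear programming. Since $U_{j-1}\supseteq V_j\supseteq U_j$, one has
$k\le\dim P$.

\begin{lemma}\label{lem:Tucker}
For every $j\ge1$ the following statements hold true:
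\begin{enumerate}
\item there exist $\beta_\omega>0$ such that $\sum_{\omega\in Y_j}\beta_\omega a_\omega=0$ on
$U_{j-1}$;
\item there exists $u_j\in V_j$ such that $a_\omega(u_j)<0$ for all $\omega\in W_*\setminus S_j$;
\item $V_j\ne U_j$ if $j\le k$, and $V_j=U_j=U_*$ if $j>k$.
\end{enumerate}
Moreover, $Y_1\ne\emptyset$.
\end{lemma}

\begin{proof}
By Tucker's theorem of the alternative \cite{Tucker} there exist $u_j\in U_{j-1}$ and a nonnegative
relation $\beta$ on $U_{j-1}$ between the $a_\omega$, $\omega\in W_*\setminus S_{j-1}$, such that
$a_\omega(u_j)\le0$ and $\beta_\omega-a_\omega(u_j)>0$ for all these $\omega$. Evaluating an arbitrary
nonnegative relation at $u_j$, one sees that $u_j$ vanishes on its support. Hence $u_j$ vanishes on
$Y_j$, the support of $\beta$ is $Y_j$, and the first two statements follow.

If $V_j=U_j$, then $u_j\in U_j$. So $W_*\setminus S_j$ contains no alternance on $U_j$, that is,
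$Y_{j+1}=\emptyset$ and $V_{j+1}=U_{j+1}=U_j$. This proves the third statement. Finally, if $Y_1$ were
empty, Lemma~\ref{lem:Model} would give $F(q_*+tu_1)<F_*$ for small $t>0$.
\end{proof}

\subsection{Uniqueness and the order of growth}

\begin{theorem}\label{thrm:Order}
Let all extremal points of $q_*$ be non-degenerate, and let $k$ be the depth of $q_*$. Then:
\begin{enumerate}
\item the set of optimal solutions of $(\mathcal C)$ is contained in $q_*+U_*$ and has nonempty
interior relative to this affine space; in particular, $q_*$ is the only solution iff $U_*=\{0\}$;
\item if $q_*$ is the only solution, then the order of growth at $q_*$ is $2^k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q\in P$ be so small that Lemma~\ref{lem:Model} applies and $\delta=F(q_*+q)-F_*\le1$. We first
show by induction on $j\ge0$ that
\begin{equation}\label{eq:Induction}
  \dist(q,U_j)\le C\delta^{2^{-j}},\qquad\dist(q,V_{j+1})\le C\delta^{2^{-j}}.
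\end{equation}
The first inequality is trivial for $j=0$. Suppose that it holds for some $j$, and put
$\eta=\delta^{2^{-j}}\ge\delta$. The relation from Lemma~\ref{lem:Tucker} gives
$|\sum_{\omega\in Y_{j+1}}\beta_\omega a_\omega(q)|\le C\eta$, while
$a_\omega(q)+c|J_\omega q|^2\le\eta$ for each $\omega$. As all $\beta_\omega$ are positive,
\begin{equation}\label{eq:Level}
  |a_\omega(q)|\le C\eta,\qquad|J_\omega q|\le C\eta^{1/2}\qquad\forall\omega\in Y_{j+1}.
\end{equation}
The distance to the solution space of a homogeneous linear system is bounded by a constant multiple of
the residual. Therefore $\dist(q,V_{j+1})\le C\eta$ and $\dist(q,U_{j+1})\le C\eta^{1/2}$, which
completes the induction. Since $V_{k+1}=U_*$, we obtain
\begin{equation}\label{eq:ErrorBound}
  \dist(q,U_*)^{2^k}\le C\big(F(q_*+q)-F_*\big).
\end{equation}

\textbf{Part 1.} The solution set is convex, so by \eqref{eq:ErrorBound} it lies in $q_*+U_*$. Let
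$O$ be a small bounded neighbourhood of $u_{k+1}$ in $U_*$. For $u\in O$ one has $a_\omega(u)=0$ and
$J_\omega u=0$ if $\omega\in S_{k+1}$, and $a_\omega(u)\le-c$ at the other extremal points. By
Lemma~\ref{lem:Model} the set $q_*+tO$ consists of optimal solutions when $t>0$ is small.

\textbf{Part 2.} In view of \eqref{eq:ErrorBound} it suffices to find $q(t)\in P$ such that
\begin{equation}\label{eq:Curve}
  ct\le\|q(t)\|\le Ct,\qquad F(q_*+q(t))-F_*\le Ct^{2^k}
\end{equation}
for small $t>0$. If $k=0$, any ray will do, since $F$ is Lipschitz continuous. Let $k\ge1$ and take
$u_1,\dots,u_k$ from Lemma~\ref{lem:Tucker}. One can assume that $u_k\ne0$, because $V_k\ne\{0\}$ and
the inequalities for $u_k$ are strict. For a large constant $M$ define
\[
  q(t)=\sum_{j=1}^kt_ju_j,\qquad t_k=t,\qquad t_{j-1}=Mt_j^2.
\]
Then $q(t)=tu_k+O(t^2)$, and $t_1\le\dots\le t_k$ as soon as $Mt\le1$.

Let $\omega\in Y_i$ with $i\le k$. For $j>i$ one has $u_j\in U_i$, so $a_\omega(u_j)=0$ and
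$J_\omega u_j=0$. Furthermore, $a_\omega(u_i)=0$, and $a_\omega(u_j)<0$ for $j<i$. Hence, with
constants independent of $M$,
\[
  |J_\omega q(t)|\le Ct_i,\qquad a_\omega(q(t))=0\ \text{ if }i=1,\qquad
  a_\omega(q(t))\le-cMt_i^2\ \text{ if }i\ge2.
\]
For $\omega\notin S_k$ one has $a_\omega(q(t))\le-ct$ and $|J_\omega q(t)|\le Ct$. So for a fixed large
$M$ and all small $t$ only the points of $Y_1$ can contribute positive terms to the upper estimate in
Lemma~\ref{lem:Model}. These terms are at most $Ct_1^2$, which is a constant multiple of $t^{2^k}$.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thrm:Order}, let $q_*$ be the only solution. If $\tilde\psi$ is
continuous and $\varepsilon=\max_W|\tilde\psi-\psi|$ is sufficiently small, then every best
approximation $\tilde q\in P$ of $\tilde\psi$ satisfies $\|\tilde q-q_*\|\le C\varepsilon^{2^{-k}}$.
The exponent cannot be increased.
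\end{corollary}

\begin{proof}
One has $F(\tilde q)\le F_*+2\varepsilon$, so the estimate follows from the growth condition and the
convexity of $F$. Conversely, take $q=q(t)$ from \eqref{eq:Curve} and put $\delta=F(q_*+q)-F_*$. By
\eqref{eq:Level} there is a constant $C_1$ such that $|a_\omega(q)|\le C_1\delta$ on $Y_1$. Let
$\tilde e$ be the function $e+q$ truncated at the levels $\pm(F_*-C_1\delta)$, and let
$\tilde\psi=q_*+q-\tilde e$. Then $\varepsilon\le(1+C_1)\delta\le Ct^{2^k}$. All points of $Y_1$ are
extremal for $\tilde e$, with the same signs as for $e$. The positive relation on $Y_1$ now shows that
$q_*+q$ is a best approximation of $\tilde\psi$.
\end{proof}

\begin{remark}
For the unconstrained problem a complete alternance \cite[Sect.~4.1]{Dolgopolik} implies $V_1=\{0\}$,
and first order growth is equivalent to $V_1=\{0\}$. The second order sufficient conditions of
\cite[Sect.~4.2]{Dolgopolik} hold for this problem only if the critical cone is trivial, because their
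second order terms vanish. So all these conditions concern solutions of depth zero. \qed
\end{remark}

\section{The largest order of growth in polynomial approximation}
\label{sect:Polynomials}

In this section $P=\Pol_n$ and $d=\binom{n+m}{m}$, except in Example~\ref{exmpl:Constraints}. A
polynomial is \textit{singular} at a point if it vanishes there together with its gradient. When all
extremal points are interior, $U_j$ consists of those $q\in\Pol_n$ that are singular on $S_j$.

Consider all continuous functions $\psi$ for which $(\mathcal C)$ has a unique solution and all
extremal points are non-degenerate and lie in $\interior W$. Let $K(m,n)$ be the largest depth of
these solutions. By Theorem~\ref{thrm:Order} the largest order of growth in this class is
$2^{K(m,n)}$. The following result holds for every compact set $W$ with nonempty interior.

\begin{theorem}\label{thrm:Main}
Let $m\ge2$ and $n\ge1$. Then:
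\begin{enumerate}
\item $\displaystyle\Big\lfloor\frac{d}{mn+1}\Big\rfloor\le K(m,n)\le
\min\Big\{\frac{md}{n+1},\frac{nd}{n+m}\Big\}$;
\item $K(2,n)=\lceil n/2\rceil$ and $K(m,2)=m-1$.
\end{enumerate}
All the lower bounds are realised by polynomial functions $\psi$.
\end{theorem}

The upper bound in the first part is at most $\min\{m,n\}^2$ times $d/(mn+1)$. Thus $K(m,n)$ is of
order $n^{m-1}$ for fixed $m$, and of order $m^{n-1}$ for fixed $n$. The upper bounds are proved in
Propositions~\ref{prp:UpperBoundary}, \ref{prp:UpperInterior} and \ref{prp:Plane}, and the lower
bounds in Proposition~\ref{prp:Lower} and Examples~\ref{exmpl:Plane} and \ref{exmpl:Quadratic}.

\subsection{Upper bounds on the depth}
\label{subsect:Upper}

We attach to each step of the iterated alternance a functional that vanishes on $\Pol_n$, and show
that these functionals are linearly independent on $\Pol_{n+1}$. The tool is multiplication of a
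relation by an affine function, a device familiar from Cayley--Bacharach theory (see \cite{EGH}).

\begin{proposition}\label{prp:UpperBoundary}
Let all extremal points be non-degenerate; they may lie on the boundary of $W$. Then
\[
  k\le\dim\Pol_{n+1}-\dim\Pol_n=\frac{md}{n+1}.
\]
\end{proposition}

\begin{proof}
For $R\subseteq S\subseteq W_*$ let $\mathcal E(S,R)$ be the span of the following functionals on the
space of all polynomials: the values at the points of $S$, and the derivatives $\partial_vq(\omega)$
with $\omega\in R$ and $v\in T_\omega$. Let $N(S,R)$ be the subspace of $\Pol_n$ on which all of them
vanish. Then $V_j=N(S_j,S_{j-1})$ and $U_j=N(S_j,S_j)$. For $j\le k$ the set $Y_j$ is nonempty, since
$V_j\ne U_j$.

Let $\mu_1=\sum\beta_\omega a_\omega$ be the positive relation of some alternance on $\Pol_n$. Now let
$2\le j\le k$. The set $Y_j$ contains an alternance on $U_{j-1}=N(S_{j-1},S_{j-1})$. It contains no
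alternance on $V_{j-1}=N(S_{j-1},S_{j-2})$, because $a_\omega(u_{j-1})<0$ on $Y_j$. Add the points of
$Y_{j-1}$ to $S_{j-2}$ one at a time. We find a set $R$ with $S_{j-2}\subseteq R\subset S_{j-1}$ and a
point $z\in S_{j-1}\setminus R$ such that $Y_j$ contains an alternance $Y$ on
$N'=N(S_{j-1},R\cup\{z\})$, but no alternance on $N=N(S_{j-1},R)$. Let $\beta$ be the positive
relation of $Y$ on $N'$. By linear algebra there is $\varphi\in\mathcal E(S_{j-1},R\cup\{z\})$ such
that
\[
  \mu_j=\sum_{\omega\in Y}\beta_\omega a_\omega+\varphi
\]
vanishes on $\Pol_n$. Observe that $\mu_j\in\mathcal E(S_j,S_{j-1})$; this is also true for $j=1$.

It remains to prove that $\mu_1,\dots,\mu_k$ are linearly independent on $\Pol_{n+1}$. If they are
not, then a functional $\mu=\mu_j+\sum_{i<j}\lambda_i\mu_i$ vanishes on $\Pol_{n+1}$ for some $j$.

Let $j=1$. For each affine function $\ell$ the functional $q\mapsto\mu_1(\ell q)$ vanishes on
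$\Pol_n$, so $(\beta_\omega\ell(\omega))$ is a relation on the same alternance. It must be
proportional to $\beta$. Hence every affine function is constant on the alternance, which therefore
consists of one point. This is impossible, since $1\in\Pol_n$.

Let $j\ge2$, and take $R$, $z$, $Y$ and $\beta$ from the definition of $\mu_j$. For $i<j$ one has
$\mu_i\in\mathcal E(S_{j-1},S_{j-2})$. Therefore $\mu=\sum_{\omega\in Y}\beta_\omega a_\omega+\varphi'$
with $\varphi'\in\mathcal E(S_{j-1},R\cup\{z\})$. As $z\notin Y$, there is an affine function $\ell$
that vanishes at $z$ and has no zeros in $Y$. By the product rule
\[
  \partial_v(\ell q)(\omega)=\ell(\omega)\,\partial_vq(\omega)+(\partial_v\ell)\,q(\omega),
\]
so the functional $q\mapsto\varphi'(\ell q)$ involves no derivative at $z$. It belongs to
$\mathcal E(S_{j-1},R)$ and vanishes on $N$. Since $\mu(\ell q)=0$ for $q\in\Pol_n$, we get
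\[
  \sum_{\omega\in Y}\beta_\omega\ell(\omega)a_\omega=0\quad\text{on }N.
\]
In particular, this nonzero relation holds on $N'\subseteq N$. As $Y$ is an alternance on $N'$, the
relation is a nonzero multiple of $\beta$. So the positive relation $\beta$ holds on $N$, and $Y_j$
contains an alternance on $N$. This contradicts the choice of $R$.
\end{proof}

\begin{proposition}\label{prp:UpperInterior}
Let all extremal points be non-degenerate and interior. Then $k\le\dim\Pol_{n-1}=nd/(n+m)$. If $n=2$
and $m\ge2$, then $k\le m-1$.
\end{proposition}

\begin{proof}
Let $I_j$ be the space of polynomials from $\Pol_{n-1}$ that vanish on $S_j$. A polynomial
$q\in\Pol_n$ is singular on $S_j$ iff its first partial derivatives and the polynomial
$nq(\omega)-\langle\omega,\nabla q(\omega)\rangle$, whose degree is at most $n-1$, all belong to
$I_j$. So $I_j$ determines $U_j$. The spaces $U_0,\dots,U_k$ are strictly decreasing, hence so are
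$I_0,\dots,I_k$. This gives the first bound.

Let $n=2$; we can assume that $k\ge2$. Write $q(\omega)=Q(1,\omega)$, where $Q$ is a quadratic form on
$\R^{m+1}$. Then $U_j$ corresponds to the forms whose kernel contains the span of the vectors
$(1,\omega)$, $\omega\in S_j$. Let $r_j$ be the dimension of this span. The set $Y_1$ has at least two
points, so $2\le r_1<\dots<r_k$ and $r_{k-1}\ge k$. If $r_{k-1}\ge m$, then $U_{k-1}$ is either zero or
spanned by the square of an affine function. Such a square is singular wherever it vanishes, so
$V_k=U_k$, which is false. Hence $k\le r_{k-1}\le m-1$.
\end{proof}

\subsection{Approximation in two variables}
\label{subsect:Plane}

In the plane the spaces $U_j$ can be described completely. We need the following classical theorem of
Severi (see \cite{Lazarsfeld}), whose standard proof we recall.

\begin{lemma}\label{lem:Severi}
The singular points of a reduced complex projective plane curve $\Gamma$ of degree $s\ge2$ impose
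linearly independent conditions on the forms of any degree $t\ge s-2$.
\end{lemma}

\begin{proof}
Let $\pi\colon\widetilde\Gamma\to\Gamma$ be the normalisation, and let
$\mathcal A\subseteq\mathcal O_\Gamma$ be the conductor, whose zero set is the singular locus. By
duality and adjunction $\mathcal A(s-3)\cong\pi_*\Omega^1_{\widetilde\Gamma}$. The bundle
$\pi^*\mathcal O(t-s+3)$ has positive degree on each component, so $H^1(\Gamma,\mathcal A(t))=0$. Hence
the sections of $\mathcal O_\Gamma(t)$, all of which are restrictions of forms, map onto those of
$(\mathcal O_\Gamma/\mathcal A)(t)$.
\end{proof}

\begin{lemma}\label{lem:DoubleCurve}
Let $Y\subset\R^2$ be a nonempty finite set and $n\ge0$. Suppose that
$\sum_{\omega\in Y}\lambda_\omega q(\omega)=0$ for all $q\in\Pol_n$, where all $\lambda_\omega\ne0$.
Then the space $U$ of polynomials from $\Pol_n$ that are singular on $Y$ is either $\{0\}$ or
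$g^2\Pol_{n-2\deg g}$, where $g$ is a nonconstant polynomial vanishing on $Y$.
\end{lemma}

\begin{proof}
Write a nonzero $q\in U$ as $q=h^2r$ with $r$ square-free. We claim that $h$ vanishes on $Y$. The
points of $Y'=\{\omega\in Y\mid h(\omega)\ne0\}$ are singular points of the reduced curve $r=0$.
Moreover,
\[
  \sum_{\omega\in Y'}\lambda_\omega h(\omega)^2p(\omega)=0\qquad\forall p\in\Pol_{\deg r},
\]
since $h^2p\in\Pol_n$. If $Y'\ne\emptyset$, this contradicts Lemma~\ref{lem:Severi}, which proves the
claim.

Now let $U\ne\{0\}$, and let $f=g^2f_0$ be the greatest common divisor of the elements of $U$, with
$f_0$ square-free. The linear system $U/f$ has no fixed component. By Bertini's theorem
\cite[Cor.~III.10.9]{Hartshorne} its general member $p$ is smooth outside a finite set, and hence
square-free. A general $p$ is also coprime to $f$. These conditions hold on a nonempty Zariski open
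set, so $p$ can be chosen real. Applying the claim to $q=g^2(f_0p)$, we see that $g$ vanishes on $Y$.
In particular, $g$ is nonconstant and $g^2\Pol_{n-2\deg g}\subseteq U$. The opposite inclusion holds
because $g^2$ divides $f$.
\end{proof}

\begin{proposition}\label{prp:Plane}
Let $m=2$, and let all extremal points be non-degenerate and interior. Then each $U_j$ is either
$\{0\}$ or of the form $g_j^2\Pol_{n-2\deg g_j}$, and $k\le\lceil n/2\rceil$.
\end{proposition}

\begin{proof}
We use induction, starting with $g_0=1$. Let $U_{j-1}=g^2\Pol_{n'}$, where $n'=n-2\deg g\ge0$, and let
$Y=\{\omega\in Y_j\mid g(\omega)\ne0\}$. All elements of $U_{j-1}$ are singular at the zeros of $g$.
So if $Y$ is empty, then $U_j=V_j=U_{j-1}$. Otherwise the positive relation on $Y_j$ gives a relation
with nonzero coefficients between the values of $\Pol_{n'}$ at the points of $Y$. A product $g^2p$ is
singular on $Y$ iff $p$ is. By Lemma~\ref{lem:DoubleCurve} either $U_j=\{0\}$, or $U_j$ has the stated
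form with $\deg g_j>\deg g_{j-1}$.

Let $k\ge1$. Since $V_j\ne U_j$ for $j\le k$, we get $U_{k-1}\ne\{0\}$ and $\deg g_{k-1}\ge k-1$. If
$n=2\deg g_{k-1}$, then $U_{k-1}$ is spanned by a square, and $V_k=U_k$, which is false. Hence
$2(k-1)\le n-1$.
\end{proof}

\begin{remark}
Combine this proposition with the first part of Theorem~\ref{thrm:Order}. Suppose that one best
approximation in two variables has only non-degenerate interior extremal points. Then the set of all
best approximations is either a point or a convex body in an affine space $q_*+g^2\Pol_{n-2a}$, where
$a=\deg g\ge1$. In the latter case its dimension is $\binom{n-2a+2}{2}$. \qed
\end{remark}

\subsection{Construction of problems with large depth}
\label{subsect:Lower}

We first reduce the construction to a problem of interpolation.

\begin{lemma}\label{lem:Target}
For any nonempty finite set $X\subset\interior W$ and any signs $\sigma_\omega$, $\omega\in X$, there
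is a polynomial $e$ such that $|e|<1$ on $W\setminus X$, and at each $\omega\in X$ one has
$e(\omega)=\sigma_\omega$ and the Hessian of $e$ is nonsingular.
\end{lemma}

\begin{proof}
A signed sum $e_0$ of smooth bumps with disjoint supports has all these properties. Approximate $e_0$
by polynomials in the $C^2$ norm on a ball containing $W$. By adding small Hermite interpolation
polynomials of a fixed degree, arrange that the values and the gradients on $X$ agree with those of
$e_0$. Any sufficiently close approximation then has the required properties.
\end{proof}

Let $Y_1,\dots,Y_k$ be disjoint nonempty finite subsets of $\interior W$, where $k\ge1$. As before, put
$U_0=\Pol_n$, let $V_j$ consist of those $q\in U_{j-1}$ that vanish on $Y_j$, and let $U_j$ consist of
those $q\in U_{j-1}$ that are singular on $Y_j$. We call the sequence \textit{admissible}, if
\begin{enumerate}
\item[(A1)] for $1\le j\le k$ the evaluations at the points of $Y_j$ satisfy on $U_{j-1}$ a linear
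relation with all coefficients nonzero;
\item[(A2)] for $2\le j\le k$ these evaluations are linearly independent on $V_{j-1}$;
\item[(A3)] $V_k\ne U_k$.
\end{enumerate}

\begin{lemma}\label{lem:Realisation}
If an admissible sequence of length $k$ exists, then there is a polynomial $\psi$ for which
$(\mathcal C)$ has a unique solution, all extremal points are non-degenerate and interior, and the
depth is $k$.
\end{lemma}

\begin{proof}
Choose $u\in V_k\setminus U_k$ and put $s=\dim U_k$. Let $Y_{k+1}$ consist of $s+1$ generic new points
of $\interior W$. The evaluations at these points are independent on $U_k+\R u$, and any $s$ of them
are independent on $U_k$. Hence (A1) and (A2) hold for $j=k+1$, and $V_{k+1}=U_{k+1}=\{0\}$.

Let $\sigma_\omega$ be the sign of the coefficient at $\omega\in Y_j$ in the relation from (A1). Take
$e$ from Lemma~\ref{lem:Target} for $X=Y_1\cup\dots\cup Y_{k+1}$, and put $\psi=-e$. Each $Y_j$ now
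carries a positive relation between the functionals $a_\omega$ on $U_{j-1}$. The relation on $Y_1$
shows that $q_*=0$ is optimal.

By (A2), for each $j\le k$ there is $w_j\in V_j$ with $a_\omega(w_j)=-1$ on $Y_{j+1}$. Define
$u_k=w_k$ and, in decreasing order of $j$, $u_j=w_j+M_ju_{j+1}$ with $M_j$ large. Since $u_{j+1}$
vanishes on $Y_{j+1}$, we obtain $u_j\in V_j$ with $a_\omega(u_j)<0$ on
$Y_{j+1}\cup\dots\cup Y_{k+1}$. So no nonnegative relation on $U_{j-1}$ that is supported in
$Y_j\cup\dots\cup Y_{k+1}$ involves a point outside $Y_j$. By induction, $Y_1,\dots,Y_{k+1}$ is the
iterated alternance at $q_*$.

For $j\le k$ the evaluations on $Y_{j+1}$ are independent on $V_j$ and dependent on $U_j$, so
$V_j\ne U_j$. Thus the depth is $k$ and $U_*=\{0\}$. Uniqueness follows from
Theorem~\ref{thrm:Order}.
\end{proof}

We shall place the sets $Y_j$ on a chain of lines, each line passing through a point of the previous
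set. The next lemma, an argument in the style of Terracini's lemma, shows that the chain can be
continued as long as the current space is not too small.

\begin{lemma}\label{lem:Lines}
Let $U$ be a subspace of $\Pol_n$ with $\dim U>n+1$, let $z\in\R^m$, and let
$O\subseteq\R^m\setminus\{0\}$ be a nonempty open set. Then there exist $v\in O$ and $q\in U$ such that
$q$ vanishes identically on the line $z+\R v$, while $\nabla q$ does not.
\end{lemma}

\begin{proof}
Let $H_v$ be the kernel of the map that sends $q\in U$ to the polynomial $t\mapsto q(z+tv)$. It is
nonzero, since $\dim U>n+1$. After shrinking $O$ to a ball, we can assume that the rank of this map is
constant, so that $H_v$ depends smoothly on $v$. Let $q_v\in H_v$ be a smooth section, and let
$\dot q_v$ be its derivative with respect to $v$ in a direction $w$. Differentiating the identity
$q_v(z+tv)=0$ gives
\[
  \dot q_v(z+tv)+t\langle\nabla q_v(z+tv),w\rangle=0.
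\]
If the lemma is false, then the second term vanishes, and $\dot q_v\in H_v$ for all sections and all
$w$. Hence $H_v$ does not depend on $v\in O$. A nonzero element of this space then vanishes on the open
set $z+O$, which is impossible.
\end{proof}

\begin{proposition}\label{prp:Lower}
Let $m\ge2$ and $n\ge1$. There is an admissible sequence of length $\lfloor d/(mn+1)\rfloor$.
\end{proposition}

\begin{proof}
We construct, by induction on $j$, admissible sequences $Y_1,\dots,Y_j$ with
\begin{equation}\label{eq:Cost}
  \dim U_j\ge d-j(mn+1).
\end{equation}
Suppose that $j\ge0$ sets have been constructed and $j<\lfloor d/(mn+1)\rfloor$. Then
$\dim U_j\ge mn+1>n+1$.

If $j\ge1$, then by (A3) there exist $u\in V_j$ and $z\in Y_j$ with $\nabla u(z)\ne0$. In this case put
$O=\{v\mid\langle\nabla u(z),v\rangle\ne0\}$. If $j=0$, take any $z\in\interior W$ and
$O=\R^m\setminus\{0\}$. Apply Lemma~\ref{lem:Lines} to $U_j$ to obtain a line $L=z+\R v$ and a
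polynomial $q\in U_j$. Let $E$ be the space of restrictions to $L$ of the elements of $U_j$, and let
$s=\dim E$. For $j\ge1$ all elements of $E$ have zero derivative at $z$, whereas $u|_L$ does not. So
the space $E'=E+\R\,u|_L$ has dimension $s+1$.

Let $Y_{j+1}$ consist of $s+1$ generic points of $L\cap\interior W$. Then these points are new,
$\nabla q$ does not vanish at them, any $s$ of the evaluations are independent on $E$, and for $j\ge1$
all $s+1$ evaluations are independent on $E'$. This gives (A1). It also gives (A2), because
$U_j+\R u\subseteq V_j$. Finally, $q\in V_{j+1}\setminus U_{j+1}$, which is (A3).

The space $U_{j+1}$ contains all elements of $U_j$ that are singular along $L$. Being singular along
$L$ amounts to $n+1$ linear conditions for the restriction to $L$ and $n$ conditions for each of $m-1$
transversal derivatives, that is, to $mn+1$ conditions in total. Hence \eqref{eq:Cost} holds for $j+1$.
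\end{proof}

\subsection{Examples}
\label{subsect:Examples}

The first two examples, combined with Lemma~\ref{lem:Realisation}, complete the proof of
Theorem~\ref{thrm:Main}. We denote the coordinates of $\omega$ by $\omega^{(i)}$.

\begin{example}[two variables]\label{exmpl:Plane}
Let $m=2$, $k=\lceil n/2\rceil$, and $n_j=n-2(j-1)$, so that $n_j\ge1$ for $j\le k$. Choose distinct
parallel lines $\ell_j=0$, $1\le j\le k$, that meet $\interior W$. Let $Y_j$ consist of $n_j+2$ points
of $\interior W$ on the $j$th line. With $g_j=\ell_1\cdots\ell_j$ one finds by induction that
\[
  U_{j-1}=g_{j-1}^2\Pol_{n_j},\qquad V_j=g_{j-1}^2\ell_j\Pol_{n_j-1},\qquad U_j=g_j^2\Pol_{n_j-2}.
\]
On the $j$th line the elements of $U_{j-1}$ restrict to all polynomials of degree at most $n_j$, which
gives (A1) with alternating signs. For $j\ge2$ the elements of $V_{j-1}$ restrict to all polynomials
of degree at most $n_j+1$, which gives (A2). Condition (A3) is clear from the formulae above. Hence
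$K(2,n)\ge\lceil n/2\rceil$.

For $n=3$ the mechanism is easy to see. Put five points on the line $\omega^{(2)}=0$ and three points
on the line $\omega^{(2)}=1$, and consider
\[
  q(t)=t\,(\omega^{(2)})^2(\omega^{(2)}-1)+Mt^2\,\omega^{(2)}p(\omega^{(1)}),
\]
where the quadratic $p$ has the sign opposite to that of the error at the three points. Near these
points the first term raises the maximal deviation by $O(t^2)$, and for large $M$ the second term
compensates for this. Near the five points the second term raises it by $O(t^4)$ only. \qed
\end{example}

\begin{example}[quadratic polynomials]\label{exmpl:Quadratic}
Let $n=2$ and assume that $0\in\interior W$. Let $b_1,\dots,b_m$ be the canonical basis of $\R^m$ and
$t>0$ be small. Take four points of $\R b_1\cap\interior W$ as $Y_1$, and put
\[
  Y_j=\{tb_j,\ tb_j+tb_{j-1}\},\qquad2\le j\le m-1.
\]
Then for $j\ge1$ the space $U_j$ consists of the quadratic forms in
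$\omega^{(j+1)},\dots,\omega^{(m)}$. Condition (A1) is clear for $j=1$. For $j\ge2$ it holds because
every element of $U_{j-1}$ takes equal values at the two points of $Y_j$. The space $V_{j-1}$ contains
$(\omega^{(j)})^2$ and $\omega^{(j-1)}\omega^{(j)}$, which gives (A2). Finally,
$\omega^{(m-1)}\omega^{(m)}\in V_{m-1}\setminus U_{m-1}$. Hence $K(m,2)\ge m-1$. \qed
\end{example}

The last example shows that the upper bounds of Theorem~\ref{thrm:Main} do not extend to constrained
problems. One variable and linear equality constraints suffice.

\begin{example}[equality constraints]\label{exmpl:Constraints}
Let $W=[0,1]$, take distinct points $\omega_1,\dots,\omega_r\in(0,1)$, and define
\[
  P=\{q\in\Pol_{2r-1}\mid q(\omega_1)=0,\ q(\omega_{j+1})=q'(\omega_j)\ \text{for }1\le j<r\}.
\]
By Hermite interpolation the numbers $x_j=q'(\omega_j)$ are coordinates on $P$. Let $\psi=-e$, where
$e$ is given by Lemma~\ref{lem:Target} for $X=\{\omega_1,\dots,\omega_r\}$ and arbitrary signs. Then
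$q_*=0$ is optimal, because all elements of $P$ vanish at $\omega_1$. For $j\le r$ one has
$Y_j=\{\omega_j\}$, $V_j=U_{j-1}$, and $U_j=\{x_1=\dots=x_j=0\}$. So the solution is unique, and the
order of growth is $2^r=2^{\dim P}$, the largest value permitted by Theorem~\ref{thrm:Order}. \qed
\end{example}

\section{Conclusions}

For linear Chebyshev problems with non-degenerate extremal points, iterated alternance gives a
necessary and sufficient condition for uniqueness together with the exact order of growth. For
unconstrained polynomial approximation with interior extremal points we found the largest order
exactly in two variables and in degree two. We also found its logarithm up to a constant factor when
either the degree or the number of variables is fixed. Growth of order one or two is thus only the
beginning of a long scale, although for polynomials this scale is much shorter than the dimension of
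the space suggests.

The exact value of $K(m,n)$ for $m,n\ge3$ remains open. Our examples are specially constructed: we do
not claim that they persist under perturbations, and we have not estimated the degree of $\psi$.
Problems with degenerate extremal points are not covered by our results.

\begin{thebibliography}{99}

\bibitem{BonnansShapiro} J.~F. Bonnans and A.~Shapiro.
\newblock \textit{Perturbation Analysis of Optimization Problems}. Springer, New York, 2000.

\bibitem{BorweinWolkowicz} J.~Borwein and H.~Wolkowicz.
\newblock Regularizing the abstract convex program.
\newblock \textit{J. Math. Anal. Appl.}, 83:495--530, 1981.

\bibitem{Collatz} L.~Collatz.
\newblock Approximation von Funktionen bei einer und bei mehreren unabh\"angigen Ver\"anderlichen.
\newblock \textit{Z. Angew. Math. Mech.}, 36:198--211, 1956.

\bibitem{Dolgopolik} M.~V. Dolgopolik.
\newblock A unified study of necessary and sufficient optimality conditions for minimax and Chebyshev
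problems with cone constraints. arXiv:2003.01759, 2020.

\bibitem{EGH} D.~Eisenbud, M.~Green, and J.~Harris.
\newblock Cayley--Bacharach theorems and conjectures.
\newblock \textit{Bull. Amer. Math. Soc.}, 33:295--324, 1996.

\bibitem{Goldsztejn} A.~Goldsztejn.
\newblock Optimality conditions for multivariate Chebyshev approximation: a survey.
arXiv:2310.01851, 2023.

\bibitem{Hartshorne} R.~Hartshorne.
\newblock \textit{Algebraic Geometry}. Springer, New York, 1977.

\bibitem{HettichKortanek} R.~Hettich and K.~O. Kortanek.
\newblock Semi-infinite programming: theory, methods, and applications.
\newblock \textit{SIAM Rev.}, 35:380--429, 1993.

\bibitem{KrooPinkus} A.~Kro\'o and A.~Pinkus.
\newblock Strong uniqueness.
\newblock \textit{Surv. Approx. Theory}, 5:1--91, 2010.

\bibitem{Lazarsfeld} R.~Lazarsfeld.
\newblock A short course on multiplier ideals. arXiv:0901.0651, 2009.

\bibitem{NewmanShapiro} D.~J. Newman and H.~S. Shapiro.
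\newblock Some theorems on \v{C}eby\v{s}ev approximation.
\newblock \textit{Duke Math. J.}, 30:673--681, 1963.

\bibitem{RivlinShapiro} T.~J. Rivlin and H.~S. Shapiro.
\newblock Some uniqueness problems in approximation theory.
\newblock \textit{Comm. Pure Appl. Math.}, 13:35--47, 1960.

\bibitem{RSU} V.~Roshchina, N.~Sukhorukova, and J.~Ugon.
\newblock Uniqueness of solutions in multivariate Chebyshev approximation problems.
arXiv:1908.11570, 2019.

\bibitem{Schmidt} D.~Schmidt.
\newblock Strong unicity and Lipschitz conditions of order $1/2$ for monotone approximation.
\newblock \textit{J. Approx. Theory}, 27:346--354, 1979.

\bibitem{Sturm} J.~F. Sturm.
\newblock Error bounds for linear matrix inequalities.
\newblock \textit{SIAM J. Optim.}, 10:1228--1248, 2000.

\bibitem{Tucker} A.~W. Tucker.
\newblock Dual systems of homogeneous linear relations.
\newblock In \textit{Linear Inequalities and Related Systems}, pages 3--18. Princeton University Press,
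Princeton, 1956.

\bibitem{WangPang} T.~Wang and J.-S. Pang.
\newblock Global error bounds for convex quadratic inequality systems.
\newblock \textit{Optimization}, 31:1--12, 1994.

\end{thebibliography}

\end{document}
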